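# Sharp Worst-Case Rates and Uphill Drift for Nonlinearly Damped Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizers CD and iKFAD of Karoni, Rajpal, Leimkuhler and Stoltz give each parameter a friction that grows with its kinetic energy. We determine the best worst-case error of the CD splitting scheme after $N$ steps on smooth convex losses, with exact gradients, a start from rest, and constant hyperparameters tuned to $N$. On separable losses it is of order $N^{-3/2}$, and of order $N^{-2q/(q+1)}$ for damping of any odd degree $q\ge3$. Linear friction achieves only $1/N$. A rotation by $\pi/4$ in two dimensions removes this gain: the optimal order returns to $1/N$ for every $q$. We also show that kinetic friction can drive an optimizer uphill. For every step size, with zero or sufficiently small linear friction, CD and iKFAD each send some smooth convex loss on $\mathbb R^3$ to infinity from a suitable initial state near equilibrium.

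## 1 Introduction

Momentum methods can be viewed as discretizations of a particle moving under friction. Constant linear friction gives the heavy-ball method, or mSGD, whose worst-case dependence on the condition number is of the same order as that of gradient descent [7]. Karoni, Rajpal, Leimkuhler and Stoltz [10] proposed the cubically damped dynamics (CD)

$$\dot x=p,\qquad \dot p=-\nabla f(x)-\gamma p-c[p]^q,\qquad q=3, \tag{1}$$

where $[\cdot]^q$ is the coordinate-wise power. They also introduced iKFAD, in which the friction depends on past kinetic energies.

In their transformer experiments, both methods close much of the gap between mSGD and Adam. Individual frictions outperform a shared one, and $\gamma$ can be set to zero. Their theorems give exponential convergence for strongly convex $f$, $\gamma>0$ and small steps. These theorems do not say whether the nonlinear term improves the complexity, or whether the higher odd powers mentioned in [10] would do better.

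We answer both questions for the deterministic CD splitting scheme. The table gives the order of the worst-case error after $N$ steps from rest, under the best constant hyperparameters, in any dimension $d\ge2$. Each entry is both an upper and a lower bound.

| Friction | Separable smooth convex | Smooth convex |
|---|---|---|
| Linear (mSGD) | $N^{-1}$ | $N^{-1}$ |
| Degree $q$, shared by all coordinates | $N^{-1}$ | $N^{-1}$ |
| Cubic, per coordinate (CD) | $N^{-3/2}$ | $N^{-1}$ |
| Degree $q$, per coordinate | $N^{-2q/(q+1)}$ | $N^{-1}$ |

The limitation comes from discretization: on a bounded sublevel set, the tuned dynamics (1) reaches error $O(T^{-2})$ at time $T$. Our last theorem shows a stronger discrepancy. Although the continuous dynamics dissipate energy, the discrete CD and iKFAD iterates can climb a convex loss forever.

## 2 Methodology

Fix an odd integer $q\ge3$ and let $r=q-1$. A *tuning* is a triple $\delta t>0$, $\gamma\ge0$, $c\ge0$. By CD we mean

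$$p_{n+1}=\frac{e^{-\gamma\delta t}\,p_n}{(1+rc\,\delta t\,[p_n]^r)^{1/r}}-\delta t\nabla f(x_n),\qquad x_{n+1}=x_n+\delta t\,p_{n+1}, \tag{2}$$

with coordinate-wise operations. For $q=3$ this is the splitting C′D′BA of [10], and for $c=0$ it is mSGD. Replacing $[p_n]^r$ by $\|p_n\|^r$ gives *shared damping*. The iKFAD scheme of [10] has the same position update and

$$p_{n+1}=e^{-(\gamma+\xi_n)\delta t}p_n-\delta t\nabla f(x_n),\qquad \xi_{n+1}=e^{-\alpha\delta t}\Big([\xi_n]^2+\frac{(1-e^{-2\xi_n\delta t})[p_n]^2}{\rho}\Big)^{1/2}. \tag{3}$$

Let $\mathcal F_d$ be the class of convex functions on $\mathbb R^d$ with $M$-Lipschitz gradient and a minimizer $x^*$. Let $\mathcal S_d$ consist of its separable members $f(x)=\sum_i f_i(x_i)$. For a class $\mathcal C$, define

$$\mathcal E_N(\mathcal C)=\inf_{\delta t,\gamma,c}\ \sup\Big\{\frac{f(x_N)-f(x^*)}{MdR^2}:\ f\in\mathcal C,\ \|x_0-x^*\|_\infty\le R,\ p_0=0\Big\}.$$

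The tuning may depend on $N,M,R,d$. Unmarked norms are Euclidean, and $C_q$ denotes positive constants depending only on $q$.

In the proofs we divide $f$ by $M$ and set

$$v_n=\delta t\,p_n,\qquad \eta=M\delta t^2,\qquad \beta=e^{-\gamma\delta t},\qquad u=\big(\delta t^{\,r-1}/(rc)\big)^{1/r}\in(0,\infty].$$

Then (2) becomes

$$v_{n+1}=v_n-F(v_n)-\eta\nabla f(x_n),\qquad x_{n+1}=x_n+v_{n+1},$$

where $F(v)=v-\psi(v)$ and $\psi(v)=\beta v(1+(v/u)^r)^{-1/r}$ act on each coordinate. The function $\psi$ is odd and increasing, with $|\psi(v)|\le\min(|v|,u)$. The derivative

$$\lambda(v)=F'(v)=1-\beta(1+(v/u)^r)^{-1-1/r}$$

is a nonnegative, nondecreasing, concave function of $v^r$. Hence

$$\lambda(kv)\le k^r\lambda(v),\qquad v\lambda(v)/q\le F(v)\le v\lambda(v)\qquad(k\ge1,\ v\ge0). \tag{4}$$

The following informal picture guides the proofs. Since the gradient is sampled at discrete points, a convex loss can feed enough energy into an oscillation to offset a friction $\lambda$ of order $\eta$. On a separable loss, the oscillation only creates an error floor in its own coordinate. After a rotation, it raises the friction in the coordinates that also carry the slow descent. If its waveform is asymmetric, the friction has a nonzero mean, which can exceed the slope of the loss.

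## 3 Related Work

Friction-adaptive descent and its link to shared cubic damping originate in [9]. Rajpal and Leimkuhler [14] recently obtained continuous-time energy decay of order $1/t$ for iKFAD with $\gamma=0$ on strongly convex losses. General closed-loop damping is studied in [1]. These works do not determine the worst-case error of the tuned discrete schemes.

The closest lower bounds concern linear friction. Lessard, Recht and Packard [11] found an attracting heavy-ball cycle. Goujaud, Taylor and Dieuleveut [7] showed that every tuning is either slow on a quadratic or cycles, and we build on this dichotomy. Fotopoulos et al. [6] extended it to one dimension, with another proof in [12]. Ma and Zhang [13] rule out Nesterov's rate for predetermined schedules. The mSGD row of our table is a finite-horizon version of [6], included for comparison.

Those results do not settle the question for CD. Shrinking a heavy-ball cycle until the nonlinear term is negligible gives an error that vanishes as $c$ grows. Indeed, Theorem 1 shows that CD breaks the one-dimensional barrier.

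Interpolating forces along a phase-shifted sinusoid, as in Appendix E, appears in [6, 12]. The latter also uses corrections that are flat near the orbit. The effects of vibration on nonlinear friction, including rectification, are classical in mechanics [4]. Dependence on the basis and on $\ell_\infty$ geometry is studied for sign descent and Adam in [2, 15].

## 4 Theoretical Results

We first record a continuous-time benchmark, obtained by the standard multiplier method (see [8]). We then turn to the discrete schemes.

### 4.1 Continuous CD Dynamics

**Proposition 1.** *Let $f\in\mathcal F_d$, and suppose that $\|x-x^*\|_\infty\le R$ whenever $f(x)\le f(x_0)$. For $q=3$, $\gamma=0$ and $c=T/R^2$, the solution of (1) from $(x_0,0)$ satisfies $f(x(T))-f(x^*)\le CdR^2/T^2$, with an absolute constant $C$.*

*Proof.* See Appendix A. ∎

### 4.2 CD on Separable Losses

**Theorem 1.** *For all $d,N\ge1$,*

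$$C_q^{-1}N^{-2q/(q+1)}\le\mathcal E_N(\mathcal S_d)\le2^qN^{-2q/(q+1)}.$$

*The upper bound holds at every step $n\ge N$ when $\delta t=M^{-1/2}$, $\gamma=0$, and $c$ is chosen so that $u=RN^{-q/(q+1)}$.*

*Proof.* See Appendices B and D. ∎

For cubic damping this tuning is $c=N^{3/2}/(2\sqrt M R^2)$. If the separable loss is also $m$-strongly convex, the proof shows that $O((M/m)^{2/3})$ steps reduce the $\ell_\infty$ distance to any fixed fraction of $R$.

### 4.3 CD on Rotated Losses

**Theorem 2.** *Fix any tuning, $0<m\le M$ and $R>0$. There exist $f\in C^\infty(\mathbb R^2)$ with $m\le\nabla^2f\le M$, and $x_0$ with $\|x_0-x^*\|_\infty\le R$, such that CD started from rest satisfies*

$$\|x_n-x^*\|\ge R/13\qquad\text{for all }n\le M/(C_qm).$$

*The function is separable either in the standard basis or in its rotation by $\pi/4$. Moreover, for all $d\ge2$ and $N\ge1$,*

$$\frac1{C_qN}\le\mathcal E_N(\mathcal F_d)\le\frac1{2N}. \tag{5}$$

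**Corollary 1.** *For mSGD with $d\ge1$, and for shared damping with $d\ge2$, the bounds (5) hold on both $\mathcal S_d$ and $\mathcal F_d$.*

*Proof.* See Appendix D for both statements. ∎

For $d=2$, the lower bound in (5) also holds under the sublevel-set assumption of Proposition 1 (Appendix D.3).

### 4.4 Uphill Drift of CD and iKFAD

**Theorem 3.** *Consider CD with $c>0$, or iKFAD with $\alpha,\rho>0$. Fix any $\delta t,M,\varepsilon>0$. There exist $\gamma_0,m_0,G>0$ such that the following hold for every $\gamma\in[0,\gamma_0]$.*

1. *There are a coercive $f\in C^\infty(\mathbb R^3)$ with $0\le\nabla^2f\le M$ and a unique minimizer, and an initial state within $\varepsilon$ of equilibrium, for which $\liminf_n f(x_n)/n>0$.*
2. *For each $m\in(0,m_0]$, there are an $f\in C^\infty(\mathbb R^3)$ with $m\le\nabla^2f\le M$ and a periodic orbit on which $f(x_n)-f(x^*)\ge G^2/m$ for all $n$.*

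*The initial momentum, and $\xi_0>0$ for iKFAD, are chosen as part of the example.*

**Corollary 2.** *Consider CD with $\delta t=M^{-1/2}$, $\gamma=0$ and $c>0$ on $m$-strongly convex functions in $\mathcal F_3$, where $M/m\ge C_q$. The supremum of $\limsup_n(f(x_n)-f(x^*))$ over functions and initial states is of order $(M/m)Mu^2$. For separable functions it is at most $12Mu^2$.*

*Proof.* See Appendix E for both statements. ∎

## 5 Conclusion

On separable convex losses, per-coordinate nonlinear damping has a provable advantage over linear and shared friction, and higher powers bring its exponent arbitrarily close to two. On general convex losses, no tuning or power improves on the order of gradient descent. With little linear friction, coupling between coordinates can even reverse the direction of progress.

**Limitations and Future Work.** We treat exact gradients, constant hyperparameters and the splitting schemes. The Euler scheme for CD that is also analyzed in [10] is not covered. Our examples have Hessians that vary on the scale of one step, so bounds on higher derivatives may allow better rates. Theorem 3 does not start from rest, and the sharp finite-horizon rate of iKFAD remains open.

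## Appendix A. Continuous CD Convergence Analysis

Throughout the appendices, $x^*=0$ and $f(0)=0$. The energy $E=f(x)+\|p\|^2/2$ satisfies $\dot E=-c\|p\|_4^4$, so $\|x(t)\|_\infty\le R$. Convexity gives

$$\tfrac{d}{dt}(x\cdot p)\le\tfrac32\|p\|^2-E+cR\|p\|_3^3.$$

Consider an interval of length $\tau$ on which $dh/2\le E\le dh$. There, $c\int\|p\|_4^4\le dh$ and $|x\cdot p|\le dR\sqrt{2h}$. Integration and Hölder's inequality yield

$$\tau h/2\le\tfrac32(\tau h/c)^{1/2}+cR\tau^{1/4}(h/c)^{3/4}+2R\sqrt{2h}.$$

Thus $\tau\le C\big((ch)^{-1}+(cR^4/h)^{1/3}+Rh^{-1/2}\big)$. If $E(T)>0$, summing over dyadic energy levels gives the same inequality for $\tau=T$ and $h=E(T)/d$, with a larger $C$. For $c=T/R^2$, it forces $h\le C'R^2/T^2$. ∎

## Appendix B. Discrete CD Convergence Analysis

By scaling, take $M=R=1$ in Appendices B–D.

**Lemma 1.** *Let $d=1$, $\eta=\beta=1$, $|x_0|\le1$ and $v_0=0$. For $n\ge1$,*

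$$f(x_n)\le\max\{4u^2,\ 4/n^2,\ 2F(2/n)\}.$$

*For arbitrary $(x_0,v_0)$, we have $\limsup_nf(x_n)\le4u^2$.*

*Proof.* **Before the minimizer is crossed.** By symmetry, suppose $x_0,\dots,x_n<0$, and put $h=f(x_n)$. The iterates are nondecreasing, so convexity gives $-f'(x_k)\ge h$ for $k\le n$.

Suppose $h>\max\{4/n^2,2F(2/n)\}$. Then $v_k\ge2k/n^2$ for $k\le n$, by the induction step

$$v_{k+1}\ge\psi(2k/n^2)+h\ge2k/n^2-F(2/n)+h\ge2(k+1)/n^2.$$

Summing gives $x_n-x_0>1$, a contradiction.

**After a crossing.** The case $x_n=0$ is trivial. By symmetry, suppose $x_{j-1}\le0<x_j,\dots,x_n$. Since $x-f'(x)$ lies between $0$ and $x$, we have $x_j\le u$ and $f(x_j)\le u^2/2$.

During this run $g_k=f'(x_k)\ge0$, so a nonpositive velocity stays nonpositive. Let $i\in[j,n]$ be the last index with $v_i>0$. Then $f(x_n)\le f(x_i)$, and we may assume $i>j$. For $j\le k<i$,

$$0<v_{k+1}\le u,\qquad g_k=\psi(v_k)-v_{k+1}\le\psi(v_k)-\psi(v_{k+1}).$$

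Hence $\sum_{k=j}^{i-1}g_k\le u$ and $g_i\le g_{i-1}+v_i\le2u$. By convexity,

$$f(x_i)\le f(x_j)+\sum_{k=j+1}^ig_kv_k\le4u^2.$$

**Arbitrary initial states.** The bound after a crossing did not use the initial state. Suppose instead that $x_k<0$ for all $k$. If some $v_k\ge0$, the iterates increase from then on and converge to a minimizer. Otherwise $|f'(x_k)|$ is nondecreasing and $0>v_{k+1}\ge v_k+|f'(x_k)|$, which forces $f'(x_k)=0$ for all $k$. ∎

For $\beta=1$ we have $F(v)\le v^q/(ru^r)$ when $v\ge0$. With $u=N^{-q/(q+1)}$ and $n\ge N$, each term in Lemma 1 is therefore at most $2^qN^{-2q/(q+1)}$. Summing over coordinates proves the upper bound in Theorem 1.

## Appendix C. A Persistent Oscillation

We construct an oscillation that starts from rest and survives both friction and coupling to a slow direction.

### C.1 Construction of the Loss

Let $K\ge90$ be a multiple of $3$, and let $V>0$. Set

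$$\omega=\pi/(2K),\qquad \Omega=2-2\cos\omega\in[2/K^2,3/K^2].$$

Define $W(t)=\sin(\pi t/2)$ on $[0,1/3]$ and impose $W(1-t)=W(t)$. On $[1/3,2/3]$, use the parabola that makes $W$ continuously differentiable. There $W''=-3\sqrt3\pi/2$ and $1/2\le W\le0.62$. Thus $\phi=-W''-\pi^2W/4$ lies in $[0,9]$ and vanishes on the outer thirds. Extend $W$ to an odd function of period $2$.

The reference orbit is

$$\bar Q_k=VW(k/K),\qquad \bar z_k-\bar z_{k-1}=\bar Q_k,\qquad \bar z_0=-A,\qquad A=\tfrac12\sum_{k=1}^{K-1}\bar Q_k\le KV/3.$$

It has period $2K$, with $\bar z_{-1-k}=\bar z_k$ and $\bar z_{K-1-k}=-\bar z_k$. Call $k$ *active* if $k\bmod K\in[K/3,2K/3]$. At active indices, $|\bar Q_k|\ge V/2$. The symmetries give

$$|\bar z_n|\ge\tfrac12(\bar z_{2K/3-1}-\bar z_{K/3})\ge(K/3-1)V/4\quad\text{if }\operatorname{dist}(n,K\mathbb Z)\le K/3. \tag{6}$$

Put $b_k=2\cos\omega\,\bar z_k-\bar z_{k+1}-\bar z_{k-1}$. For $1\le k<K$, variation of constants gives

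$$b_k-b_{k-1}=V\int_{-1/K}^{1/K}\frac2\pi\sin\Big(\frac\pi2\Big(\frac1K-|t|\Big)\Big)\phi\Big(\frac kK+t\Big)\,dt.$$

This increment lies in $[0,9V/K^2]$ and vanishes unless $k$ is active.

Choose a smooth $S$ with $S=0$ on $(-\infty,1/4]$, $S(1-t)=1-S(t)$ and $0\le S'\le3$. Define

$$\sigma(z)=b_0+\sum_{k=1}^{K-1}(b_k-b_{k-1})S\Big(\frac{z-\bar z_{k-1}}{\bar Q_k}\Big),\qquad g_{K,V}(z)=\frac1\eta\int_0^z(\Omega t+\sigma(t))\,dt.$$

The function $\sigma$ is odd. It increases only in the middle halves of gaps of length at least $V/2$. Consequently, for all $k$,

$$\sigma(z)=b_k\ \text{ if }|z-\bar z_k|\le V/8,\qquad\text{and}\qquad \frac2{\eta K^2}\le g_{K,V}''\le\frac{57}{\eta K^2}. \tag{7}$$

### C.2 Stability under Friction

Let $e,e'$ be an orthonormal basis of $\mathbb R^2$, and write $v=Pe+Qe'$.

**Lemma 2.** *Let $B\ge1$, $K\ge90\sqrt B$ and $0\le\ell\le1/(32K^2)$. Let $\mathbf F:\mathbb R^2\to\mathbb R^2$ be $C^1$ with symmetric Jacobian, $\mathbf F(0)=0$ and $e\cdot\mathbf F(Qe')=0$ for all $Q$. On $\|v\|\le V$, assume that*

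$$0\le D\mathbf F\le\ell,\qquad\text{and}\qquad D\mathbf F\ge\ell/B\ \text{ when }|P|\le V/8,\ |Q|\ge3V/8.$$

*Let $0\le P_*\le V/8$ and $\ell P_*/(4B)\ge a_0\ge a_1\ge\dots\ge0$. Then the solution of*

$$v_{n+1}=v_n-\mathbf F(v_n)+a_ne-\eta g_{K,V}'(z_n)e',\qquad z_{n+1}=z_n+Q_{n+1},$$

*with $v_0=0$ and $z_0=-A$ satisfies, for all $n$,*

$$0\le P_n\le P_*,\qquad |Q_n-\bar Q_n|\le V/8,\qquad |z_n-\bar z_n|\le V/8. \tag{8}$$

*Proof.* If $\ell=0$, the solution is the reference orbit. Let $\ell>0$, set $z_{-1}=z_0$, and assume (8) at all indices $k<n$. At these indices $\|v_k\|\le V$, $\|\mathbf F(v_k)\|\le\ell V$ and $\sigma(z_k)=b_k$.

**Step 1: the slow velocity.** Integrating $D\mathbf F$ from $Q_ke'$ to $v_k$ gives $P_{k+1}=(1-\ell_k)P_k+a_k$. Here $0\le\ell_k\le\ell$, and $\ell_k\ge\ell/B$ for active $k$. Hence

$$0\le P_n\le a_0K\sum_{j\ge0}\exp\Big(-\frac{jK\ell}{3B}\Big)\le a_0(K+3B/\ell)\le P_*.$$

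**Step 2: nonresonance.** For a real sequence $y$, put $Z_k[y]=y_k-\mathrm e^{-i\omega}y_{k-1}$. Since $\sin\omega\ge1/K$, direct calculation gives

$$\begin{gathered}Z_{k+1}-\mathrm e^{i\omega}Z_k=y_{k+1}-2\cos\omega\,y_k+y_{k-1},\qquad |Z_k|^2=(y_k-y_{k-1})^2+\Omega y_ky_{k-1},\\ |y_k|\le K|Z_k|,\qquad \operatorname{Re}(\mathrm e^{i\omega/2}Z_k)=\cos(\omega/2)(y_k-y_{k-1}).\end{gathered} \tag{9}$$

Let $\zeta_k=Z_k[z-\bar z]$. Then $\zeta_0=0$ and $|\zeta_{k+1}-\mathrm e^{i\omega}\zeta_k|\le\ell V$ for $k<n$. By (9), the induction closes once we show

$$|\zeta_n|\le4K\ell V. \tag{10}$$

This is immediate for $n\le2K$. For $n>2K$, the identity $\mathrm e^{2Ki\omega}=-1$ gives $|\zeta_n+\zeta_{n-2K}|\le2K\ell V$. It remains to bound $\zeta_n-\zeta_{n-2K}$.

**Step 3: comparison of successive periods.** Put $h_k=v_{k+2K}-v_k$ and $y_k=z_{k+2K}-z_k$. For $0\le k<n-2K$,

$$h_{k+1}=h_k-\Lambda_kh_k-\Omega y_ke'-(a_k-a_{k+2K})e,\qquad y_{k+1}=y_k+e'\cdot h_{k+1}. \tag{11}$$

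Here $\Lambda_k$ is the average of $D\mathbf F$ on the segment $[v_k,v_{k+2K}]$. By (8), $0\le\Lambda_k\le\ell$, and $\Lambda_k\ge\ell/B$ for active $k$.

Consider any solution of the homogeneous part of (11), with these matrices fixed and $y_{k-1}=y_k-e'\cdot h_k$. Write $Z_k=Z_k[y]$ and

$$E_k=(e\cdot h_k)^2+|Z_k|^2,\qquad D_k=h_k\cdot\Lambda_kh_k.$$

We claim that $E_j\le4E_k$ for $k\le j\le n-2K$. Using (9), $\|\Lambda_kh_k\|^2\le\ell D_k$ and Young's inequality,

$$\begin{aligned}E_{k+1}-E_k&=-2D_k+\|\Lambda_kh_k\|^2+\Omega y_k\,e'\cdot\Lambda_kh_k\\&\le-D_k+\tfrac12\ell\omega^4y_k^2\ \le\ -D_k+4\ell K^{-2}|Z_k|^2.\end{aligned} \tag{12}$$

Take a block $I$ of $2K$ consecutive indices, and let $\mathcal D=\sum_ID_k$. Since $Z_{k+1}=\mathrm e^{i\omega}Z_k-e'\cdot\Lambda_kh_k$, there is $Z_*\in\mathbb C$ with

$$|Z_k-\mathrm e^{i\omega k}Z_*|\le\tau:=\sqrt{2K\ell\mathcal D}\qquad(k\in I).$$

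The block contains a set $J$ of $K/3$ consecutive active indices. For every phase $\varphi$,

$$\sum_{k\in J}\cos^2(\omega k+\varphi)\ge\frac K6-\frac1{4\sin\omega}\ge\frac K{200}.$$

Also $\sum_J\|h_k\|^2\le B\mathcal D/\ell$. The last identity in (9), the triangle inequality and $K\ell\le1$ give

$$|Z_*|\sqrt{K/200}\le\sqrt{B\mathcal D/\ell}+\tau\sqrt{K/3}\le2\sqrt{B\mathcal D/\ell}.$$

Therefore $|Z_k|^2\le900B\mathcal D/(K\ell)$ on $I$. The sum of (12) over $I$ is then at most $(-1+7200B/K^2)\mathcal D\le0$. A remaining stretch of fewer than $2K$ steps multiplies $E$ by at most $(1+4\ell/K^2)^{2K}\le4$. This proves the claim.

**Step 4: conclusion.** For the actual solution of (11), $Z_k=\zeta_{k+2K}-\zeta_k$ and

$$\sqrt{E_0}\le P_{2K}+|\zeta_{2K}|\le2Ka_0+2K\ell V.$$

Monotonicity gives $\sum_k|a_k-a_{k+2K}|\le2Ka_0$. Duhamel's formula in the norm $\sqrt E$, together with $a_0\le\ell V/32$, yields

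$$|\zeta_n-\zeta_{n-2K}|\le2(4Ka_0+2K\ell V)\le5K\ell V.$$

With Step 2, this gives $2|\zeta_n|\le7K\ell V$ and proves (10). ∎

## Appendix D. CD Lower Bounds

If $\eta\ge4$, use $x^2/2$ in each coordinate with $x_{-1}=x_0=1$. By induction,

$$|x_{n+1}|\ge3|x_n|-|x_n-x_{n-1}|\ge|x_n|,$$

and all the lower bounds follow.

Assume $\eta<4$. Set $B=6^r$, and let $K$ be the least multiple of $3$ with $K\ge\max\{90\sqrt B,8/\sqrt\eta\}$. Then $64\le\eta K^2\le C_q$. By (7), both $g_{K,V}$ and $g_{2K,V}$ have curvature in $[m_q,1]$, for some $m_q>0$ depending only on $q$. Define

$$\ell_*=\frac1{128K^2},\qquad V_*=\sup\big(\{0\}\cup\{V\in[0,1/K]:\lambda(V)\le\ell_*\}\big).$$

We have $\ell_*\ge\eta/C_q$. By continuity, $\lambda(V_*)\le\ell_*$ if $V_*>0$, and $\lambda(V_*)\ge\ell_*$ if $V_*<1/K$.

### D.1 Three Examples

**The slow example.** Suppose $w>0$ and $\eta m\le F(w)$. Take $f(x)=mx^2/2$ and $x_0=-1$. While $x_n\in[-1,0]$, the interval $0\le v_n\le w$ is invariant, because $\psi(w)+\eta m\le w$. Thus $|x_n|\ge1/2$ for $n\le1/(2w)$.

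**The oscillating example.** Suppose $V_*>0$. Take $f=g_{K',V_*}$ with $K'\in\{K,2K\}$, started at the corresponding point $-A\in[-1,0]$. Apply Lemma 2 with

$$\ell=\lambda(V_*),\qquad a_n=P_*=0,\qquad \mathbf F(Pe+Qe')=\ell Pe+F(Q)e'.$$

Its hypotheses follow from (4). Every $n$ lies within $K'/3$ of $K'\mathbb Z$ for at least one choice of $K'$. For that choice, (6) and (8) give

$$|x_n|\ge KV_*/13. \tag{13}$$

Placing the two functions in separate coordinates gives $\|x_n\|\ge KV_*/13$ for all $n$.

**The rotated example.** Put $w=32B\eta m/\ell_*$, and suppose $w<V_*<1/K$. Take

$$e=\frac{(1,1)}{\sqrt2},\qquad e'=\frac{(1,-1)}{\sqrt2},\qquad f(se+ze')=\frac m2s^2+g_{K,V_*}(z).$$

Start at $s_0=-1$ and $z_0=-A$. Since $A\le1/3$, we have $\|x_0\|_\infty\le1$.

Let $\mathbf F$ apply $F$ to each standard coordinate. Oddness gives $e\cdot\mathbf F(Qe')=0$. If $|P|\le V_*/8$ and $|Q|\ge3V_*/8$, both coordinates of $v$ have modulus at least $V_*/6$. By (4), the hypotheses on $\mathbf F$ hold with $\ell=\lambda(V_*)=\ell_*$.

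Set $P_*=w/8$ and $a_n=-\eta ms_n$, so that $a_0=\ell_*P_*/(4B)$. The conclusion of Lemma 2 at time $n$ depends only on $a_0,\dots,a_{n-1}$. We may therefore apply it inductively: for $n\le4/w$, we have $0\le P_n\le w/8$, the $s_n$ increase within $[-1,-1/2]$, and the $a_n$ remain positive and nonincreasing. In particular, $\|x_n\|\ge1/2$ for $n\le4/w$.

### D.2 Proof of the Lower Bound in Theorem 1

Let $V_0=N^{-q/(q+1)}$. If $KV_*\ge V_0$, then (13) gives $f(x_N)\ge m_qV_0^2/338$.

Otherwise $V_*<V_0/K\le1/K$, so $\lambda(V_0)\ge\ell_*$. With $w=1/(2N)\le V_0$, (4) gives

$$\frac{F(w)}\eta\ge\frac wq\Big(\frac w{V_0}\Big)^r\frac{\ell_*}\eta\ge C_q^{-1}N^{-2q/(q+1)}.$$

The slow example with $m=\min\{1,F(w)/\eta\}$ has $f(x_N)\ge m/8$. In either case, take $d$ copies. ∎

### D.3 Proofs of Theorem 2 and Corollary 1

We may assume $m\le m_q$. Otherwise, choosing $C_q\ge1/m_q$ leaves only the trivial case $n=0$. Put $w=32B\eta m/\ell_*\le C_qm$. There are three cases.

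- If $V_*=1/K$, use the pair of oscillating examples.
- If $V_*<1/K$ and $V_*\le w$, then $F(w)\ge w\ell_*/q\ge\eta m$. Use the slow example in both coordinates.
- If $w<V_*<1/K$, use the rotated example.

In each case $\|x_n\|\ge1/13$ for $n\le1/(2w)$. This proves the first assertion. Taking $m=1/(C_qN)$ and $\lfloor d/2\rfloor$ copies proves the lower bound in (5). Any leftover coordinate starts at its minimizer.

For the upper bound, take $\eta=1$ and let $\gamma\to\infty$. Since $\|\psi(v)\|\le\beta\|v\|$, the first $N$ iterates converge to those of gradient descent, uniformly over the class. Gradient descent satisfies $f(x_N)\le\|x_0\|^2/(2N)$ [3, Theorem 3.1]. This argument also applies to mSGD and shared damping.

For mSGD, $\lambda$ is constant and $V_*\in\{0,1/K\}$. A single one-dimensional example therefore gives the lower bound at step $N$.

For shared damping, $\mathbf F(v)=F(\|v\|)v/\|v\|$. Its Jacobian has eigenvalues $\lambda(\|v\|)$ and $F(\|v\|)/\|v\|$. Since $(3/8)^r/q\ge6^{-r}$, (4) verifies the hypotheses of Lemma 2 in any orthonormal basis. We may thus use the standard basis in the third example, which makes it separable. In the first two cases, use one moving coordinate. Taking $\lfloor d/2\rfloor$ identical copies only changes $u$, so we construct the example for that changed value. ∎

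**Bounded sublevel sets.** For $d=2$, the initial sublevel sets in the first two cases have radius at most $C_q$. In the third, if $A^2\le m$, then $f(x_0)\le m$ and the radius is at most $\sqrt2$. If $A^2>m$, then $KV_*>3\sqrt m$, and the pair of oscillating examples already has $f(x_N)\ge m/C_q$. Applying this with $R/C_q$ in place of $R$ proves the remark after Corollary 1.

## Appendix E. Analysis of the Uphill Drift

Take $M=1$, and set $q=3$, $r=2$ for iKFAD. Write $\langle\cdot\rangle$ for the mean over a period and $\Delta x_n=x_{n+1}-2x_n+x_{n-1}$.

### E.1 Friction along a Periodic Velocity

Suppose that one coordinate has velocity $Vw_n$, where $w\not\equiv0$ has period $T$. For $\gamma=0$, write the velocity lost to friction at step $n$ as $V^q\mathcal G_V[w]_n$. For iKFAD, we use the positive periodic solution of the $\xi$ equation.

**Lemma 3.** *The map $\mathcal G_V[w]$ is well defined and extends to $V=0$, jointly continuously in $(V,w)$. There is $b>0$ with the following property. If $w_n=U(2\pi n/T)+O(1/T)$ for a fixed nonzero trigonometric polynomial $U$, then*

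$$\max_n|\mathcal G_0[w]_n-bw_n^q|\to0\qquad(T\to\infty).$$

*Proof.* For CD, $\mathcal G_0[w]_n=w_n^q/(ru^r)$. For iKFAD, put $\nu=e^{-\alpha\delta t}$ and $\xi_n\delta t=V^2Y_n$. Then (3) reads

$$Y_{n+1}^2=\nu^2\Big(Y_n^2+\frac{1-e^{-2V^2Y_n}}{V^2}\,\frac{w_n^2}\rho\Big),$$

where the first fraction is $2Y_n$ at $V=0$.

Each update is increasing in $Y_n$, and $Y_{n+1}/Y_n$ is nonincreasing, strictly decreasing when $w_n\ne0$. Thus $Y_T/Y_0$ decreases strictly from $\infty$ to $\nu^T<1$ as $Y_0$ ranges over $(0,\infty)$. There is a unique positive periodic solution, and it is continuous in $(V,w)$. Moreover, $\mathcal G_0[w]_n=Y_nw_n$.

At $V=0$, set $b=2\nu^2/(\rho(1-\nu^2))$ and $H_n=bw_n^2$. Then

$$Y_{n+1}^2=\nu^2Y_n^2+(1-\nu^2)Y_nH_n.$$

Considering a maximum of $Y$ gives $\max Y\le\max H$. The ratios $Y_{n+1}/Y_n$ are at least $\nu$ and have product one. Hence $Y_n\ge(1-\nu^2)\nu^{2T}H_n$, and so

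$$\min Y\ge(1-\nu^2)\nu^{3T}\max H.$$

With $\vartheta=(1+\nu^2)/2$, the arithmetic–geometric mean inequality gives

$$Y_n^\vartheta H_n^{1-\vartheta}\le Y_{n+1}\le\big(\vartheta Y_n^2+(1-\vartheta)H_n^2\big)^{1/2}.$$

Iterate these bounds over $\lceil\sqrt T\rceil$ steps. On that window $H$ varies by $o(1)$. Also $T\vartheta^{\sqrt T}\to0$, and $\max H$ stays bounded above and away from zero. Therefore $Y_n-H_n\to0$ uniformly. ∎

### E.2 Proof of Theorem 3

We prescribe the orbit and then construct the loss.

**Step 1: a waveform with nonzero mean friction.** Let $T$ be a multiple of $4$ and $\theta=2\pi/T$. Define

$$e_0=(1,1,1),\qquad e_1=(1,-1,0),\qquad e_2=(1,1,-2),$$

$$X_n^1=\frac{\sin(\theta(n+1/4))}\theta,\qquad X_n^2=-\frac{\sin(2\theta(n+1/4))}{2\theta}.$$

The sequence $X^j$ has period $T/j$ and satisfies $\Delta X^j=-\Omega_jX^j$, where $\Omega_j=4\sin^2(j\theta/2)$. The quarter-step shift makes its values over one period distinct and nonzero.

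For $P\ge0$ and a mean-zero sequence $\tau$ of period $T/2$, consider

$$x_n=s_ne_0+VX_n^1e_1+VX_n^2e_2,\qquad s_n=\bar s+V(nP+\tau_n).$$

Its velocity is periodic and independent of $\bar s$. Write its friction vector, including linear friction, as $V^q\sum_{j=0}^2\Phi_n^je_j$. A shift by $T/2$ exchanges the first two velocity coordinates. Hence $\Phi^0$ and $\Phi^2$ have period $T/2$.

For $P=0$, $\tau=0$, $\gamma=0$ and $V=0$, Lemma 3 shows that as $T\to\infty$, $\langle\Phi^0\rangle$ tends to $b/3$ times the mean of

$$(\cos t-\cos2t)^q+(-\cos t-\cos2t)^q+(2\cos2t)^q.$$

That mean equals

$$-2\sum_{j\text{ odd}}\binom qj\Big\langle\cos^j2t\,\Big(\frac{1+\cos2t}2\Big)^{(q-j)/2}\Big\rangle<0,$$

because odd moments of the cosine vanish and even moments are positive.

Fix $T$ so large that $\Omega_2<\eta$ and $\langle\Phi^0\rangle=-c_0<0$ at these parameter values. Linear friction changes $\Phi$ by $O(\gamma/V^r)$. By continuity, there is $\epsilon>0$ such that all $\Phi^j$ are uniformly bounded and $\langle\Phi^0\rangle\le-c_0/2$ whenever

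$$P\le\epsilon,\qquad\|\tau\|_\infty\le\epsilon,\qquad 0<V\le\epsilon,\qquad\gamma\le\epsilon V^r.$$

**Step 2: the slow coordinate.** For $0\le m\le\Omega_1/(2\eta)$, consider

$$(\Delta+\eta m)\tau=-V^r(\Phi^0-\langle\Phi^0\rangle). \tag{14}$$

On mean-zero sequences of period $T/2$, the eigenvalues of $-\Delta$ are at least $\Omega_2\ge\Omega_1$. Thus $\Delta+\eta m$ has a uniformly bounded inverse there. For small $V$, the fixed-point map associated with (14) sends the ball $\|\tau\|_\infty\le\epsilon$ continuously into itself. Brouwer's theorem [5] gives a solution. The required smallness of $V$ is uniform in $m$, $P$ and $\gamma$ in the stated ranges.

Put $\Gamma=-V^q\langle\Phi^0\rangle/\eta$. Then $\Gamma=O(V^q)$ and $\Gamma\ge2G$, where $G=c_0V^q/(4\eta)$. Equation (14) becomes

$$\Delta s_n=-V^q\Phi_n^0-\eta(\Gamma+mV\tau_n). \tag{15}$$

**Step 3: the oscillating coordinates.** Choose a smooth bump $\chi$ with $\chi(0)=1$. Make its support so small that, for each $j$, its translates by the distinct values of $X^j$ have disjoint supports avoiding zero. For $j=1,2$, set $g_j(0)=0$ and

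$$\eta g_j'(z)=\Omega_jz-V^q\sum_{n=0}^{T/j-1}\Phi_n^j\,\chi(z/V-X_n^j).$$

Then $g_j'(0)=0$, and for small $V$,

$$g_j''=\Omega_j/\eta+O(V^r)\in[\Omega_1/(2\eta),1].$$

By construction, $V\Delta X_n^j=-V^q\Phi_n^j-\eta g_j'(VX_n^j)$.

**Step 4: the loss.** Define

$$f(se_0+z_1e_1+z_2e_2)=3g_0(s)+2g_1(z_1)+6g_2(z_2).$$

Its gradient is $\sum_jg_j'e_j$, and its Hessian has eigenvalues $g_j''$. By (15), the prescribed sequence is an orbit provided that $g_0'(s_n)=\Gamma+mV\tau_n$ for $n\ge0$.

For part 1, take $m=0$, $P=\epsilon$ and $\bar s=2\Gamma+V\epsilon$. Choose a smooth even $g_0$ with $g_0(0)=0$, $0\le g_0''\le1$, $g_0''(0)>0$, and $g_0'=\Gamma$ on $[2\Gamma,\infty)$. The orbit condition holds, and

$$f(x_n)/n\to3\Gamma V\epsilon>0.$$

The initial state is at distance $O(V)$ from equilibrium. Fix $V$ so small that this distance is below $\varepsilon$, and set $\gamma_0=\epsilon V^r$.

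For part 2, take $P=0$, $g_0(s)=ms^2/2$ and $\bar s=\Gamma/m$. The orbit condition again holds, and the orbit is periodic. If $m\le m_0:=\min\{\Omega_1/(2\eta),G/(V\epsilon)\}$, then $s_n\ge\Gamma/(2m)$. Hence

$$f(x_n)\ge3\Gamma^2/(8m)\ge G^2/m.\qquad∎$$

### E.3 Proof of Corollary 2

For $\eta=\beta=1$, rescaling $x$ reduces CD to the case $u=1$. Theorem 3 therefore holds with $G=u/C_q$ and $m_0=1/C_q$, which gives the lower bound.

Conversely, smoothness and $\|\nabla f\|^2\ge2mf$ give

$$f(x_{n+1})\le f(x_n)-\tfrac12\|\nabla f(x_n)\|^2+\tfrac12\|\psi(v_n)\|^2\le(1-m)f(x_n)+\tfrac32u^2.$$

Thus $\limsup_nf(x_n)\le3u^2/(2m)$. The separable bound follows by applying Lemma 1 to each of the three coordinates. ∎
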